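# The unit of the kernel calibration error: Sharp distribution-free tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel calibration errors are easy to estimate, but the estimates come without a scale. We ask how much evidence against calibration an estimate carries if only the sample size $n$ is known. For the standard kernels, we show that $\exp(-(n-1)\widehat{\mathrm{SKCE}}_{\mathrm{uq}})$ and $\exp(1-n\widehat{\mathrm{SKCE}}_{\mathrm b})$ are valid p-values for every model, every sample size, and every number of classes. Both the rate and the prefactor are optimal, and we determine the worst-case p-value up to an absolute constant. The results follow from two new inequalities for independent random vectors of bounded diameter. In particular, Hoeffding's two-sided inequality holds in Hilbert spaces with its original exponent if its prefactor $2$ is replaced by $e$, and by nothing smaller.

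## 1 Introduction

Suppose that a laboratory is offered a model that assigns probabilities to ten types of blood cells. The validation report states that the model was evaluated on 250 labelled images, and that the unbiased estimate of its squared kernel calibration error (SKCE) was $0.03$. The individual predictions are not disclosed. Could a calibrated model have produced this number?

Widmann et al. (2019), who introduced the SKCE, pointed out that calibration errors have no meaningful unit, and proposed to convert them to p-values. Their accurate conversions are asymptotic and require the validation data. Their distribution-free conversions require only the estimate and the sample size, but had little power in their experiments. For the report above the bound is $0.986$. These bounds also depend on two norm indices $p$ and $q$ that the user has to choose.

One might suspect that this weakness is the price of covering all models and all numbers of classes. We show that it is not: the p-value of the report is below $0.0006$.

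## 2 Our contribution

We determine the best exchange rate between the SKCE and statistical evidence. For the standard kernels, an SKCE of one corresponds to one nat per observation. The resulting finite-sample bounds have optimal constants, in the sense in which those of Massart (1990) do for the Kolmogorov–Smirnov statistic. For general matrix-valued kernels, a single geometric constant replaces the choice of $p$ and $q$.

We also show that, up to an absolute factor in the p-value, no calibrated model is worse than a fair coin. The underlying inequalities concern arbitrary sums in Hilbert spaces and are, to our knowledge, new.

## 3 Background

We recall the setting and the closest earlier results. All proofs are collected in the appendix.

### 3.1 Kernel calibration error

Let $Y\in\{1,\dots,m\}$ be a label and $G=g(X)\in\Delta^m$ the prediction of a model $g$. Write $r(G)$ for the law of $Y$ given $G$. The null hypothesis $H_0$ is strong calibration, i.e., $r(G)=G$ almost surely (Vaicenavicius et al., 2019).

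Let $k\colon\Delta^m\times\Delta^m\to\mathbb R^{m\times m}$ be a measurable matrix-valued kernel. The SKCE is the squared norm of $\mathbb E[k(\cdot,G)(e_Y-G)]$ in its reproducing kernel Hilbert space. For $n\ge2$ i.i.d. observations put
$$h_{i,j}=(e_{Y_i}-G_i)^\top k(G_i,G_j)(e_{Y_j}-G_j).$$
The two quadratic estimators are
$$\widehat{\mathrm{SKCE}}_{\mathrm b}=\frac1{n^2}\sum_{i,j}h_{i,j},\qquad \widehat{\mathrm{SKCE}}_{\mathrm{uq}}=\frac1{n(n-1)}\sum_{i\ne j}h_{i,j}.$$
With $B_{p;q}=2^{1+1/p-1/q}\sup_{s,t}\|k(s,t)\|_{p;q}$, Widmann et al. (2019) bound their null probabilities of reaching $x>0$ by
$$\exp\Big(-\tfrac12\big(\sqrt{nx/B_{p;q}}-1\big)_+^2\Big)\quad\text{and}\quad\exp\Big(-\frac{\lfloor n/2\rfloor x^2}{2B_{p;q}^2}\Big),\tag{1}$$
respectively.

### 3.2 Sums in Hilbert spaces

Let $\xi_1,\dots,\xi_n$ be independent centred random vectors in a separable real Hilbert space, where $\xi_i$ takes values in a set of diameter at most $d_i>0$. Define
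$$D=\frac12\sum_i d_i^2,\qquad Q=\frac1D\Big\|\sum_i\xi_i\Big\|^2,\qquad U=\frac1D\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$
On the real line, $\mathbb P[Q\ge t]\le2e^{-t}$ (Hoeffding, 1963). The two standard extensions to higher dimensions lose an unbounded factor. The inequality of Pinelis (1994a) uses a bound on $\|\xi_i\|$, which can be almost $d_i$, and gives $2e^{-t/4}$. The inequality of McDiarmid (1989) controls the norm around its mean, and gives $e^{-(\sqrt t-1)^2}$ for $t\ge1$.

For scalar sums and martingales, the Gaussian factor $t^{-1/2}$ can be recovered (Talagrand, 1995; Pinelis, 2006; Bentkus, 2007). When applied to norms, such results retain the shift by the mean and hence the loss of $e^{2\sqrt t}$. Pinelis (1994b) avoids the shift for symmetric summands, but calibration residuals are in general not symmetric.

Exponential bounds for degenerate U-statistics (Giné et al., 2000; Houdré and Reynaud-Bouret, 2003) have the right scaling for $U$, with unspecified or larger constants. Major (2006) obtained the sharp exponent for Rademacher chaos. Variance-sensitive bounds (Wolfer and Alquier, 2022; Martinez-Taboada and Ramdas, 2024) are complementary to ours, since they use more of the data than the estimate.

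## 4 Sharp inequalities in Hilbert spaces

**Theorem 1** (see Appendices D–F). *In the setting of Section 3.2, for every $t>0$:*

*(a) $\mathbb P[Q\ge t]\le e^{1-t}$.*

*(b) If $d_1=\dots=d_n$, then $\mathbb P[U\ge t]\le e^{-t}$.*

*(c) $\mathbb P[U\ge t]\le\mathbb P[Q\ge t]\le Ct^{-1/2}e^{-t}$ for an absolute constant $C$.*

In the usual notation, (a) reads
$$\mathbb P\Big[\Big\|\sum_i\xi_i\Big\|\ge x\Big]\le e\,\exp\Big(-\frac{2x^2}{\sum_id_i^2}\Big).$$

The proof compares $Q$ and $U+1$ with an exponential distribution by resampling one coordinate at a time, in the spirit of Chatterjee (2007). We test this comparison on the functions $(u-s)_+^5$, whose special role for variables of bounded range was discovered by Pinelis (2006). Varying $s$ gives a differential inequality, which reduces the entire far tail to the sixth moment. Moderate values of $t$ are handled by the geometry of sets of bounded diameter.

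## 5 Calibration tests

The relevant size of a kernel is the largest squared distance that it puts between two labels.

**Definition 1.** The *label scale* of $k$ is
$$B=\sup_{s\in\Delta^m}\max_{y,y'}\,(e_y-e_{y'})^\top k(s,s)(e_y-e_{y'}).$$

By Hölder's inequality, $B\le B_{p;q}$ for all $p$ and $q$. We call $k$ *standard* if $k=\tilde k\,\mathbf I_m$ with $\tilde k(s,s)=1$, as for the Laplacian and Gaussian kernels. Standard kernels have $B=2$.

**Theorem 2** (see Appendix G). *Let $0<B<\infty$. Under $H_0$, for all $x>0$,*
$$\mathbb P\big[\widehat{\mathrm{SKCE}}_{\mathrm b}\ge x\big]\le e^{1-2nx/B},\qquad \mathbb P\big[\widehat{\mathrm{SKCE}}_{\mathrm{uq}}\ge x\big]\le e^{-2(n-1)x/B}.$$
*Both bounds hold conditionally on $G_1,\dots,G_n$.*

The kernel may therefore be tuned on the predictions, for instance by the median heuristic.

To state optimality, fix a standard kernel for each $m$. Let $\pi_{\mathrm b}(t)$ and $\pi_{\mathrm{uq}}(t)$ be the suprema of
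$$\mathbb P\big[n\widehat{\mathrm{SKCE}}_{\mathrm b}\ge t\big]\quad\text{and}\quad\mathbb P\big[(n-1)\widehat{\mathrm{SKCE}}_{\mathrm{uq}}\ge t\big]$$
over all $n,m\ge2$ and all calibrated models.

**Theorem 3** (see Appendix G). *We have*
$$\sup_{t>0}e^t\pi_{\mathrm b}(t)=e,\qquad\sup_{t>0}e^t\pi_{\mathrm{uq}}(t)=1.$$
*Moreover, there are absolute constants $c,C>0$ such that for all $t\ge1$*
$$c\,t^{-1/2}e^{-t}\le\pi_{\mathrm{uq}}(t)\le\pi_{\mathrm b}(t)\le C\,t^{-1/2}e^{-t}.$$
*The lower bound is given by a model that always predicts $(1/2,1/2)$.*

*Remark 1.* The same unit appears at the population level. The norm of $k(\cdot,G)(r(G)-G)$ is at most $\sqrt B\,\|r(G)-G\|_{\mathrm{TV}}$, so Pinsker's inequality gives
$$2\,\mathrm{SKCE}/B\le\mathbb E[\mathrm{KL}(r(G)\,\|\,G)].$$

*Remark 2.* Theorem 1(a) also applies to the maximum mean discrepancy (MMD). If a scalar kernel takes values in $[0,K]$, its features have diameter at most $\sqrt{2K}$. For independent samples of sizes $n$ and $n'$ from the same law, the biased squared MMD thus reaches $K(1/n+1/n')t$ with probability at most $e^{1-t}$. For $n=n'$ and level $\alpha$, this replaces the factor $(1+\sqrt{2\log(1/\alpha)})^2$ in the test of Gretton et al. (2012) by $1+\log(1/\alpha)$.

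## 6 Numerical comparison

Table 1 evaluates the formulas at the two sample sizes used by Widmann et al. (2019). No simulation is involved.

**Table 1.** Critical values at level $0.05$ for a standard kernel.

| Estimator | Bound | $n=250$ | $n=10^4$ |
|---|---|---|---|
| biased | Eq. (1), best $p,q$ | 0.0951 | 0.00238 |
| biased | McDiarmid, as in Section 3.2 | 0.0298 | 0.00075 |
| biased | Theorem 2 | **0.0160** | **0.00040** |
| unbiased | Eq. (1), best $p,q$ | 0.4379 | 0.06923 |
| unbiased | Theorem 2 | **0.0120** | **0.00030** |

On the scale of $t$, our critical values are $4.00$ and $3.00$. As $n\to\infty$, the fair coin alone requires $1.92$ and $1.42$.

## 7 Conclusion

An SKCE estimate can be read directly as evidence, with a conversion that depends neither on the model nor on the number of classes. The conversion is a worst-case one. If the predictions are available, redrawing the labels from them can give a much smaller valid p-value, especially for confident models.

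Our constant $C$ is far too large for practical use, and the exact functions $\pi_{\mathrm b}$ and $\pi_{\mathrm{uq}}$ remain unknown. We also do not know whether Theorem 1(b) holds for unequal diameters.

## References

V. Bentkus. On measure concentration for separately Lipschitz functions in product spaces. *Israel J. Math.*, 158, 2007.

S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 138, 2007.

E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

C. Houdré and P. Reynaud-Bouret. Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*, 2003.

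P. Major. A multivariate generalization of Hoeffding's inequality. *Electron. Commun. Probab.*, 11, 2006.

D. Martinez-Taboada and A. Ramdas. Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060, 2024.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994a.

I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.*, 22, 1994b.

I. Pinelis. On normal domination of (super)martingales. *Electron. J. Probab.*, 11, 2006.

M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 31, 1995.

J. Vaicenavicius, D. Widmann, C. Andersson, F. Lindsten, J. Roll, and T. B. Schön. Evaluating model calibration in classification. In *AISTATS*, 2019.

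D. Widmann, F. Lindsten, and D. Zachariah. Calibration tests in multi-class classification: A unifying framework. In *NeurIPS*, 2019.

G. Wolfer and P. Alquier. Variance-aware estimation of kernel mean embedding. arXiv:2210.06672, 2022.

## A Notation

It suffices to prove Theorem 1 for vectors with finitely many values. Indeed, replace each $\xi_i$ by its conditional expectations along finite $\sigma$-fields increasing to $\sigma(\xi_i)$. This preserves independence, centring, and the diameter bounds. The approximations converge almost surely, and the claimed bounds are continuous in $t$.

We rescale so that $D=1$, and put
$$b_i=d_i^2/2,\qquad\zeta_i=\xi_i/\sqrt{b_i},\qquad S=\sum_i\xi_i,\qquad V=\sum_i\|\xi_i\|^2.$$
Then $\sum_i b_i=1$, each $\zeta_i$ has diameter at most $\sqrt2$, and $Q=\|S\|^2=U+V$.

The symbols $\mathbb E_i$ and $\operatorname{Cov}_i$ refer to integration over $\xi_i$ only. Tensors carry the Hilbert–Schmidt norm. We write $Z$ for a standard normal variable, $(n)_j=n(n-1)\cdots(n-j+1)$, and $\psi_s(u)=(u-s)_+^5$.

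## B Moments

**Lemma B.1.** *Let $\zeta$ be centred with diameter at most $\sqrt2$. Put $a=\|\zeta\|^2$, $\tau=\mathbb Ea$, $\mu_j=\|\mathbb E\zeta^{\otimes j}\|$, and $\sigma=\mu_2$. Then:*

1. *$a\le2-\tau$, $\ \mathbb Ea^2+2\sigma^2\le\tau(2-\tau)$, and $\sigma^2\le\tau(1-\tau)\le1/4$.*
2. *$\|\mathbb E[a\zeta]\|^2\le1/10$, $\ \mu_3^2\le2/9$, $\ \mu_4\le0.56$, $\ \|\mathbb E[a\zeta^{\otimes2}]\|\le0.56$, and $\mu_5\le0.65$.*
3. *$\mathbb Ee^a\le e$.*

*Proof.* 1. Let $\zeta'$ be an independent copy. Averaging $\|\zeta-\zeta'\|^2\le2$ over $\zeta'$ gives $a+\tau\le2$. Moreover,
$$2\mathbb Ea^2+2\tau^2+4\sigma^2=\mathbb E\|\zeta-\zeta'\|^4\le2\,\mathbb E\|\zeta-\zeta'\|^2=4\tau.$$
This is the second claim, and $\mathbb Ea^2\ge\tau^2$ gives the third.

2. The covariance operator of $\zeta$ has operator norm at most $\sigma$. Applying Cauchy–Schwarz to each coordinate of a vector $F$ therefore gives
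$$\|\mathbb E[\zeta\otimes F]\|^2\le\sigma\,\mathbb E\|F-\mathbb EF\|^2 .$$
For $F=a$ the right side is at most $\sigma(1/2-2\sigma^2)\le1/10$. For $F=\zeta^{\otimes2}$ it is at most $\sigma(1-3\sigma^2)\le2/9$. For $F=\zeta^{\otimes3}$ and $F=a\zeta$ it is at most $\sigma\mathbb Ea^3$, and for $F=\zeta^{\otimes4}$ it is at most $\sigma\mathbb Ea^4$. By part 1 and maximization over $\sigma$,
$$\sigma\mathbb Ea^j\le(2-\tau)^{j-2}\sigma\big(\tau(2-\tau)-2\sigma^2\big)\le\sqrt{2/27}\;\tau^{3/2}(2-\tau)^{j-1/2}.$$
For $j=3$ the maximum is at $\tau=3/4$ and is below $0.309<0.56^2$. For $j=4$ it is at $\tau=3/5$ and is below $0.411<0.65^2$.

3. Put $y=2-\tau\in[1,2]$. By convexity on $[0,y]$, we have $\mathbb Ee^a-1\le(2-y)\int_0^1e^{yu}\,du$. The logarithmic derivative of the right side is at most $1-1/(2-y)\le0$, and its value at $y=1$ is $e-1$. ∎

We attach the index $i$ to these quantities for $\zeta_i$, and write $\Sigma_i=\mathbb E\zeta_i^{\otimes2}$. Part 1 says that $(\tau-1/2)^2+\sigma^2\le1/4$. Hence
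$$c_1\tau+c_2\sigma\le\tfrac12\Big(c_1+\sqrt{c_1^2+c_2^2}\Big).\tag{B.1}$$

**Lemma B.2.** *Let $T=\mathbb EQ$. Then $V\le2$, $\ \mathbb EU=\mathbb E[UV]=0$, and*
$$\mathbb EU^2\le\tfrac12,\qquad\mathbb EQ^2\le T(2-T)\le1,\qquad\mathbb EQ^3\le\tfrac94 .$$

*Proof.* The first claims follow from $a_i\le2$, independence, and centring. Next,
$$\mathbb EU^2=2\sum_{i\ne j}b_ib_j\langle\Sigma_i,\Sigma_j\rangle\le2\sum_ib_i\sigma_i^2\le\tfrac12,\qquad\mathbb EV^2\le\sum_ib_i\mathbb Ea_i^2 .$$
Adding these and using concavity gives $\mathbb EQ^2\le\sum_ib_i\tau_i(2-\tau_i)\le T(2-T)$.

We expand $\mathbb E\|S\|^6$ according to the multiplicities of the indices.

- *Type $(2,2,2)$.* Each ordered triple of distinct indices contributes $b_ib_jb_l$ times
$$\tau_i\big(\tau_j\tau_l+6\langle\Sigma_j,\Sigma_l\rangle\big)+8\operatorname{tr}(\Sigma_i\Sigma_j\Sigma_l)\le1.8\tau_i+2\sigma_i\le\tfrac94.$$
Here we used Cauchy–Schwarz, $\tau^2+6\sigma^2\le6\tau-5\tau^2\le1.8$, and (B.1).
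- *Type $(4,2)$.* Each ordered pair contributes $b_i^2b_j$ times
$$3\tau_j\mathbb Ea_i^2+12\langle\mathbb E[a_i\zeta_i^{\otimes2}],\Sigma_j\rangle\le3\tau_j+6.72\sigma_j\le5.2 .$$
- *Type $(3,3)$.* Each unordered pair contributes $(b_ib_j)^{3/2}\le(b_i^2b_j+b_ib_j^2)/2$ times
$$12\langle\mathbb E[a_i\zeta_i],\mathbb E[a_j\zeta_j]\rangle+8\langle\mathbb E\zeta_i^{\otimes3},\mathbb E\zeta_j^{\otimes3}\rangle\le\tfrac{12}{10}+\tfrac{16}9\le3.$$
- *Type $(6)$.* Each index contributes $b_i^3\mathbb Ea_i^3\le2b_i^3$.

Since $5.2+1.5\le3\cdot\frac94$, the total is at most $\frac94(\sum_ib_i)^3$. ∎

**Lemma B.3.** *If all $b_i=1/n$, then $\mathbb EU^4\le15/4$ and $\mathbb EU^5\le18$.*

*Proof.* We use the usual diagram expansion (cf. Major, 2006). Each term of $\mathbb E(\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle)^\ell$ is a contraction of the tensors $\mathbb E\zeta_i^{\otimes\alpha_i}$ along a loopless multigraph with degrees $\alpha_i$. Merge the vertices one at a time, contracting all shared edges. Cauchy–Schwarz then bounds the term by the product of the tensor norms. The term vanishes if some $\alpha_i=1$.

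The number of terms with degrees $\alpha$ is $2^\ell\ell!\,L(\alpha)/\prod_i\alpha_i!$. Here $L(\alpha)$ counts the loopless pairings of half-edges, and equals the Hermite moment $\mathbb E\prod_i\mathrm{He}_{\alpha_i}(Z)$. The nonzero values with all degrees at least two are as follows.

| $\alpha$ | 2222 | 422 | 332 | 44 | 22222 | 4222 | 3322 | 532 | 442 | 433 | 55 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $L(\alpha)$ | 60 | 24 | 36 | 24 | 544 | 288 | 372 | 120 | 192 | 216 | 120 |

With $\mu_j$ now denoting the maximum over $i$, we obtain
$$n^4\mathbb EU^4\le60\mu_2^4(n)_4+(48\mu_4\mu_2^2+96\mu_3^2\mu_2)(n)_3+8\mu_4^2(n)_2,$$
$$\begin{aligned}n^5\mathbb EU^5\le{}&544\mu_2^5(n)_5+(960\mu_4\mu_2^3+2480\mu_3^2\mu_2^2)(n)_4\\&+(320\mu_5\mu_3\mu_2+320\mu_4^2\mu_2+480\mu_4\mu_3^2)(n)_3+16\mu_5^2(n)_2.\end{aligned}$$
By Lemma B.1, the first bound is at most $\frac{15}4(n)_4+18(n)_3+3(n)_2$. This is at most $\frac{15}4n^4$, because $n^4=(n)_4+6(n)_3+7(n)_2+n$.

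The second bound is at most $17(n)_5+205(n)_4+159(n)_3+7(n)_2$. Since $n^5=(n)_5+10(n)_4+25(n)_3+15(n)_2+n$, subtracting it from $18n^5$ leaves at least
$$(n)_5-25(n)_4+291(n)_3=(n)_3\big((n-16)^2+122\big)\ge0.\qquad∎$$

## C Covariance and tail inequalities

A finitely supported law on $\mathbb R$ is a mixture of laws that have the same mean and are supported on at most two points. For fixed mean, $\operatorname{Cov}(W,\varphi(W))$ is linear in the law of $W$. We call this standard argument the *two-point reduction*. For weights $p_0+p_1=1$ we also use
$$p_0p_1(x_0+x_1)^2\le p_0x_0^2+p_1x_1^2,\tag{C.1}$$
where the difference of the two sides is $(p_0x_0-p_1x_1)^2$.

**Lemma C.1.** *(i) Let $\varphi'=f^4$ with $f\ge0$ convex. If $W$ takes finitely many values in an interval of length $\delta$, then*
$$\operatorname{Cov}(W,\varphi(W))\le\tfrac14\delta^2\,\mathbb E\varphi'(W).$$
*If $W$ takes two values $u_0,u_1$ and $\varphi'(u_1)\ge16\varphi'(u_0)$, the right side may be multiplied by $124/125$.*

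*(ii) Let $\psi=\psi_s$, or $\psi(u)=u^j$ with $j\ge1$. If $R\ge0$ takes finitely many values in an interval of length $d$, then*
$$\operatorname{Cov}(R^2,\psi(R^2))\le d^2\,\mathbb E[R^2\psi'(R^2)].$$

*Proof.* (i) We may assume that $W$ takes values $u_0<u_1$ with weights $p_0,p_1$. The covariance is then $p_0p_1(u_1-u_0)(\varphi(u_1)-\varphi(u_0))$. With $f_j=f(u_j)$, convexity gives
$$\frac{\varphi(u_1)-\varphi(u_0)}{u_1-u_0}\le\int_0^1\big((1-v)f_0+vf_1\big)^4dv=\frac{(f_0^2+f_1^2)^2}4-\frac{(f_1-f_0)^4}{20}.\tag{C.2}$$
Now apply (C.1). If $f_1\ge2f_0$, the subtracted term is at least $f_1^4/320$ and the first term is at most $25f_1^4/64$. Their ratio is at least $1/125$.

(ii) Apply the reduction to $R^2$, and let $\rho_0<\rho_1$ be the values of $R$. For $\psi=\psi_s$, by (C.2) the covariance is at most
$$p_0p_1d^2\,\frac{(\rho_0+\rho_1)^2(f_0^2+f_1^2)^2}4\le p_0p_1d^2(\rho_0f_0^2+\rho_1f_1^2)^2,$$
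since $f_0\le f_1$. For $\psi(u)=u^j$, the inequality $\tanh(jx)\le j\tanh x$ for $x\ge0$ gives
$$(\rho_1+\rho_0)(\rho_1^j-\rho_0^j)\le j(\rho_1-\rho_0)(\rho_1^j+\rho_0^j).$$
Hence the covariance is at most $jp_0p_1d^2(\rho_0^j+\rho_1^j)^2$. In both cases (C.1) finishes the proof. ∎

**Lemma C.2.** *Let $W$ be bounded, $\nu\in\{0,1\}$, and $\eta\ge0$. Suppose that for all $s>0$*
$$\mathbb E[(W+\nu-1)\psi_s(W)]\le\mathbb E[(W+\nu)\psi_s'(W)]+\eta e^{-2s}.$$
*Then $\mathbb P[W\ge t]\le\frac1{115}(\mathbb EW^6+\eta)\,e^{-t}$ for all $t\ge6$.*

*Proof.* Put $M_j(s)=\mathbb E(W-s)_+^j$ and $H=M_6-6M_5=M_6+M_6'$. The assumption reads
$$M_6+(s+\nu-1)M_5\le5M_5+5(s+\nu)M_4+\eta e^{-2s},$$
i.e., $H-\frac{s+\nu}6H'\le\eta e^{-2s}$. Therefore
$$-\big((s+\nu)^{-6}H\big)'\le6\eta e^{-2s}(s+\nu)^{-7}.$$
Since $H$ vanishes for large $s$, integration over $[s,\infty)$ gives $H(s)\le\eta e^{-2s}$. Thus $(e^sM_6)'\le\eta e^{-s}$, and $M_6(s)\le(M_6(0)+\eta)e^{-s}$. Finally, $\mathbb P[W\ge t]\le6^{-6}M_6(t-6)$ and $(6/e)^6>115$. ∎

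## D The biased statistic

*Proof of Theorem 1(a).* Let $S'$ be obtained from $S$ by redrawing $\xi_i$, and let $\mathbb E'$ integrate over the new draw. Then
$$\langle\xi_i,S\rangle=\mathbb E'\langle S-S',S\rangle=\tfrac12\mathbb E'\|S-S'\|^2+\tfrac12(Q-\mathbb E_iQ)\le b_i+\tfrac12(Q-\mathbb E_iQ).$$
Given the other summands, $\|S\|$ ranges over an interval of length $d_i$. Multiply the display by $\psi(Q)\ge0$, apply Lemma C.1(ii), and sum over $i$. This gives
$$\mathbb E[Q\psi(Q)]\le\mathbb E\psi(Q)+\mathbb E[Q\psi'(Q)].\tag{D.1}$$
For $\psi(u)=u^j$ we get $\mathbb EQ^{j+1}\le(j+1)\mathbb EQ^j$. By Lemma B.2, $\mathbb EQ^j\le\frac38j!$ for all $j\ge3$.

The claim is trivial for $t\le1$. We treat the remaining ranges separately.

- For $1\le t\le3$, we have $\mathbb P[Q\ge t]\le t^{-2}\le e^{1-t}$.
- For $j\le t\le j+1$ with $j\in\{3,4,5\}$, we have $t^je^{-t}/j!\ge0.16$. Hence $\mathbb P[Q\ge t]\le\frac38j!\,t^{-j}\le2.35e^{-t}$.
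- For $t\ge6$, by (D.1) Lemma C.2 applies with $\nu=\eta=0$. It gives $\mathbb P[Q\ge t]\le\frac{270}{115}e^{-t}\le2.35e^{-t}$. ∎

## E The unbiased statistic

The prefactor one leaves no room near $t=0$, so small values of $t$ need their own argument.

**Lemma E.1.** *For $0<t\le1$, $\ \mathbb P[U\ge t]\le\frac{2-t}{2+t}\le e^{-t}$.*

*Proof.* Put $v=1-t/2$, $\gamma=2/t\ge2$, $z=V-v$, and
$$\Lambda=Q^2-tQ+\gamma U(2v-V).$$
By Lemma B.2, $\mathbb E\Lambda\le2vT-T^2\le v^2$. We bound $\Lambda$ from below in two ways.

First let $z_0=(1-t)(1+t/2)$. Since $z\le1+t/2$, we have $z-z_0\le tz$. Using $Q\ge0$, we obtain
$$\Lambda+\gamma v^2=Q^2-\gamma(z-z_0)Q+\gamma z^2\ge(Q-z)^2\ge0 .$$
Second,
$$\Lambda=(U-t)\big(Q+V+\gamma(2-V)-2\big)+z^2+4v-v^2 .$$
If $U\ge t$, then $Q\ge V$ and the second factor is at least $2V+2(2-V)-2>0$. Thus $\Lambda\ge4v-v^2$ on this event.

With $P=\mathbb P[U\ge t]$, it follows that $v^2\ge(4v-v^2)P-\gamma v^2(1-P)$. Since $4-v+\gamma v=(1+\gamma)(v+t)$, this rearranges to $P\le v/(v+t)=\frac{2-t}{2+t}$. The last claim is $2\operatorname{artanh}(t/2)\ge t$. ∎

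*Proof of Theorem 1(b).* We may assume $n\ge2$, and we have $b_i=1/n$. Given the other summands, $U-\mathbb E_iU=2\langle\xi_i,S-\xi_i\rangle$ ranges over an interval of squared length $8\|S-\xi_i\|^2/n$. Moreover,
$$\sum_i(U-\mathbb E_iU)=2U,\qquad\sum_i\|S-\xi_i\|^2=(n-2)U+(n-1)V.$$
For $\varphi(u)=u^5$ and for $\varphi=\psi_s$, Lemma C.1(i) therefore gives
$$\mathbb E[U\varphi(U)]=\tfrac12\sum_i\mathbb E\operatorname{Cov}_i(U,\varphi(U))\le\mathbb E\Big[\frac{(n-2)U+(n-1)V}n\,\varphi'(U)\Big].\tag{E.1}$$
By Lemma B.1(3) and independence,
$$\mathbb Ee^{n(V-1)}\le1.\tag{E.2}$$

*The sixth moment.* Put $M=\mathbb EU^6$. From $x_+^3\le(3/e)^3e^x$ and (E.2), the $L^3$ norm of $(V-1)_+$ is at most $3/(en)$. Hölder's inequality gives
$$\mathbb E[VU^4]\le\mathbb EU^4+\frac3{en}M^{2/3}.$$
Now (E.1) with $\varphi(u)=u^5$ and Lemma B.3 yield
$$M\le\Big(108.75-\frac{180}n\Big)+\frac{15}{en}M^{2/3}.$$
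The bracket is positive, so the right side divided by $M$ decreases in $M$. At $M=109$ this ratio is below one, because $(15/e)\,109^{2/3}<180$. Hence $M\le109$.

*The far tail.* From $x\le e^{x-1}$ we get
$$\frac{(n-2)U+(n-1)V}n=U+1+\frac{(n-1)(V-1)-2U-1}n\le U+1+\frac{e^{(n-1)(V-1)-2U-2}}n .$$
We have $\psi_s'(u)e^{-2u}\le80e^{-4-2s}$ for all $u$. Also $\mathbb Ee^{(n-1)(V-1)}\le1$, by (E.2) and Jensen's inequality. So (E.1) implies the assumption of Lemma C.2 with $\nu=1$ and $\eta=40e^{-6}<0.1$. For $t\ge6$ this gives $\mathbb P[U\ge t]\le\frac{109.1}{115}e^{-t}$.

*The remaining ranges.* Lemma E.1 covers $t\le1$. Cantelli's inequality and the fourth and sixth moments give
$$\mathbb P[U\ge t]\le\min\Big\{\frac1{1+2t^2},\ \frac{15}{4t^4},\ \frac{109}{t^6}\Big\}.$$
It remains to note that

- $(1+2t^2)e^{-t}\ge1.007$ on $[1,2.82]$,
- $t^4e^{-t}\ge3.76$ on $[2.82,5.4]$,
- $t^6e^{-t}\ge111$ on $[5.4,6]$.

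Each function is unimodal on its interval, so these bounds follow by evaluating the end points. ∎

## F The Gaussian factor

Appendix D bounded the total fluctuation of $S$ and the fluctuation of its norm separately. The two cannot be extremal at once: if the norm uses nearly the whole diameter, the direction can hardly move. The next lemma makes this quantitative.

**Lemma F.1.** *Let $\kappa=10^5$, $s\ge3$, $\varphi(\rho)=(\rho-s)_+^\kappa$, and $R=\|S\|$. Then*
$$\mathbb E[R\varphi(R)]\le\tfrac12\mathbb E\varphi'(R).$$

*Proof.* Write $w=\varphi'$. Fix $i$, condition on the other summands, and put $d=d_i\le\sqrt2$. Since $\sum_id_i^2=2$, it suffices to prove the conditional inequality
$$\mathbb E\Big[\langle\xi_i,S\rangle\frac{\varphi(R)}R\Big]\le\frac{d^2}4\mathbb Ew(R).\tag{F.1}$$
Let $\rho_-$ and $\rho_+$ be the extreme values of $R$, attained at $S_-$ and $S_+$. We may assume $\rho_+>s$, as otherwise both sides vanish. Then $\rho_-\ge\rho_+-\sqrt2\ge\rho_+/2$.

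For an independent copy $S'$ with norm $R'$, define
$$\omega(S,S')=\|S-S'\|^2-(R-R')^2=RR'\,\|S/R-S'/R'\|^2 .$$
Then $\langle S-S',S\rangle=R(R-R')+\omega(S,S')/2$. Since $\varphi(R)/R\le w(R)/\kappa$, the left side of (F.1) is at most
$$\operatorname{Cov}(R,\varphi(R))+\frac1{2\kappa}\mathbb E[w(R)\,\omega(S,S')].$$

*The angular term.* On $[\rho_-,\rho_+]$ put
$$\beta(\rho)=d^2-\max\{\rho-\rho_-,\rho_+-\rho\}^2\in[0,d^2].$$
Every value $S$ satisfies $\omega(S,S_\pm)\le\beta(R)$ for one of the two signs. Also $\omega(S_-,S_+)\le\beta(R)$. The triangle inequality for the directions, with at most three steps, gives
$$\omega(S,S')\le3(\rho_+/\rho_-)^2\big(2\beta(R)+\beta(R')\big)\le12\big(2\beta(R)+\beta(R')\big).$$
Put $\bar w=w(\mathbb ER)$. Then
$$w(R)\beta(R')\le d^2(w(R)-16\bar w)_++16\bar w\beta(R'),$$
$$\bar w\beta(R')\le d^2(\bar w-16w(R'))_++16w(R')\beta(R').$$
Let $J=(w-16\bar w)_++16(\bar w-16w)_+$, and evaluate all functions at $R$. Inequality (F.1) now follows from
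$$\operatorname{Cov}(R,\varphi(R))+\frac6\kappa\,\mathbb E[258\,w\beta+d^2J]\le\frac{d^2}4\mathbb Ew.\tag{F.2}$$

*Two-point laws.* Keep $\rho_\pm$ and $\mathbb ER$ fixed, so that $\beta$ and $J$ are fixed functions. Then (F.2) is linear in the law of $R$, and we may assume that $R$ takes only the values $\rho_0\le\rho_1$. At both points $(\rho_1-\rho_0)^2\le d^2-\beta$. Lemma C.1(i) gives
$$\operatorname{Cov}(R,\varphi(R))\le\tfrac\theta4\,\mathbb E[(d^2-\beta)w],$$
where $\theta=124/125$ if $w(\rho_1)>16w(\rho_0)$, and $\theta=1$ otherwise. In both cases $6\cdot258/\kappa\le\theta/4$, which absorbs the term $w\beta$.

If $\theta=1$, then $J$ vanishes at both points, because $w(\rho_0)\le\bar w\le w(\rho_1)$. Otherwise Jensen's inequality gives $\mathbb EJ\le17\,\mathbb Ew$, and $6\cdot17/\kappa\le(1-\theta)/4$. This proves (F.2). ∎

*Proof of Theorem 1(c).* Put
$$y(s)=\mathbb E(R-s)_+^{\kappa+1},\qquad y_0(s)=\mathbb E(Z/\sqrt2-s)_+^{\kappa+1}.$$
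Lemma F.1 states that $y''+2sy'\ge2(\kappa+1)y$ on $[3,\infty)$. By Gaussian integration by parts, $y_0$ satisfies this relation with equality.

Hence $e^{s^2}(y'y_0-yy_0')$ is nondecreasing on $[3,\infty)$. It vanishes for large $s$, so it is nonpositive, and $y/y_0$ is nonincreasing. Part (a) bounds $y(3)$ by an absolute constant. Therefore, with absolute constants $C_j$,
$$y(s)\le C_1y_0(s)=\frac{C_1}{\sqrt\pi}\int_0^\infty u^{\kappa+1}e^{-(s+u)^2}du\le C_2\,s^{-\kappa-2}e^{-s^2}.$$
For $x\ge4$, choosing $s=x-1/x$ gives
$$\mathbb P[R\ge x]\le x^{\kappa+1}y(s)\le C_3\,x^{-1}e^{-x^2}.$$
This is the claim for $t=x^2\ge16$, and part (a) covers $t<16$. Finally, $U\le Q$. ∎

## G Distribution-free tests

*Proof of Theorem 2.* Condition on $G_1,\dots,G_n$. Under $H_0$ the labels are independent with laws $G_i$. Hence the vectors $\xi_i=k(\cdot,G_i)(e_{Y_i}-G_i)$ are independent and centred, and they lie in a finite-dimensional space.

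By the reproducing property, $\langle\xi_i,\xi_j\rangle=h_{i,j}$, and each $\xi_i$ has diameter at most $\sqrt B$. Thus $D=nB/2$ and
$$Q=\frac{2n}B\,\widehat{\mathrm{SKCE}}_{\mathrm b},\qquad U=\frac{2(n-1)}B\,\widehat{\mathrm{SKCE}}_{\mathrm{uq}}.$$
The claim follows from Theorem 1(a) and (b). ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 1 by the same conditioning. For the lower bounds we use calibrated models with a constant prediction, for which every standard kernel equals $\mathbf I_m$ on the data.

Let the prediction be uniform, fix $n$, and let $m\to\infty$. With probability tending to one all labels differ, and then $Q=1-n/m$. Thus $\pi_{\mathrm b}(t)=1$ for $t<1$, and $\sup_te^t\pi_{\mathrm b}(t)\ge e$.

Let the prediction be $(1-\varepsilon,\varepsilon)$ and $n=2$. With probability $(1-\varepsilon)^2$ both labels equal one, and then $U=2\varepsilon^2>0$. Letting $\varepsilon\to0$ gives $\sup_te^t\pi_{\mathrm{uq}}(t)\ge1$.

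Finally, let the prediction be $(1/2,1/2)$. Then $V=1/2$, and by the central limit theorem $Q$ converges in distribution to $Z^2/2$. For $t\ge1$ we obtain
$$\pi_{\mathrm{uq}}(t)\ge\mathbb P[Z^2\ge2t+1]\ge c\,t^{-1/2}e^{-t}.\qquad∎$$
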